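\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Vopen}{\mathcal V_T^{\mathrm{open}}}

\title{A Direct Regret Proof for Budgeted Submodular Learning\\
in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $1/2$-approximate dynamic regret bound of Liu, Ballotta,
Li, Tang, and Carli for submodular task allocation with a budget on marginal
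queries. Their proof passes through a continuous extension of the utility and
three auxiliary lemmas. We obtain the same bound, with the same constants, by
summing one elementary inequality over agents and rounds. The argument needs no
continuous extension, gradient, or second-moment calculation, and it gives a
guarantee for every step size. A two-round example shows that the original bound
can fail without the step-size condition that its proof assumes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In cooperative task allocation, an agent adds less to the team when others
already do similar work. Monotone submodular utilities describe this effect
\citep{nemhauser1978}. When the team and its tasks change over time, a natural
goal is to learn policies that keep up with a fixed fraction of the best utility
available at each round.

Two lines of work lead to the fraction $1/2$. In continuous submodular
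optimization, it is attained by stationary points and by online gradient ascent
\citep{hassani2017,chen2018}. In game theory, it is attained by equilibria of
valid utility games \citep{vetta2002} and by no-regret play \citep{blum2008}. The
latter results are instances of the smoothness framework of
\citet{roughgarden2015}, which extends to changing populations
\citep{lykouris2016,foster2016}.

Following the first line, \citet{liu2026submapl} introduce SubMAPL, a
Kullback-Leibler (KL) mirror-ascent method for open systems.
\citet{liu2026compute} let it evaluate only a random subset of the marginal
gains, and their Theorem~1 bounds the resulting regret. Their proof, the only one
we know of, treats the algorithm as a stochastic gradient method for the
partition multilinear extension (PME) of the utility. However, the algorithm and
its regret involve the utility only through sampled sets, so one can hope to
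reason on those sets alone.

\paragraph{Contribution.}
We give such a proof, in the spirit of the second line of work.
\begin{itemize}
\item We compare each agent's progress in KL divergence with one increment of a
potential built from a played and an optimal joint action. Summing this
inequality proves Theorem~1 of \citet{liu2026compute}. The proof has no lemmas
and invokes no outside result.
\item We clarify the role of the step size $\eta$. The original theorem is
printed without a restriction on $\eta$, but is proved under a condition given in
its appendix. We recover it under exactly that condition, give a bound valid for
all $\eta>0$, and show that the unrestricted statement is false.
\end{itemize}
The elementary estimates we use are classical, and Section~\ref{sec:analysis}
credits each of them. What we add is a shorter route from them to the theorem.

\paragraph{Organization.}
Section~\ref{sec:problem} fixes the model and Section~\ref{sec:prelim} recalls
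the algorithm. Section~\ref{sec:analysis} states the results and compares the two
proofs, and Section~\ref{sec:conclusion} concludes.

\section{Setup and Problem Statement}
\label{sec:problem}

We use the model of \citet{liu2026compute}, writing one letter for an
agent-action pair. At round $t=1,\dots,T$, a finite set $\cN_t$ of agents is
active. Agent $i$ owns a finite nonempty set $\Omega_{i,t}$ of agent-action
pairs, and $\Omega_t$ is the disjoint union of these sets. A joint action is a
set $A=\{a_i:i\in\cN_t\}$ with $a_i\in\Omega_{i,t}$, and
$A^{-i}=A\setminus\{a_i\}$. The utility $F_t:2^{\Omega_t}\to\mathbb R$ may depend
on the current state, hence on past play; we leave the state out of the notation.
Marginal gains are written $F_t(b\mid B)=F_t(B\cup\{b\})-F_t(B)$.

\begin{assumption}[Stage utility]
\label{ass:stage}
Every $F_t$ is monotone and submodular, with $F_t(\varnothing)=0$. For some
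constant $L>0$, we have $0\le F_t(b\mid A^{-i})\le L$ whenever $A$ is a joint
action and $b\in\Omega_{i,t}$.
\end{assumption}

We use submodularity in the form
\begin{equation}
F_t(b\mid B)\ge F_t(b\mid C)\qquad
\text{for all }B\subseteq C\subseteq\Omega_t\text{ and }b\in\Omega_t.
\label{eq:dr}
\end{equation}
For $b\notin C$ this is the definition. For $b\in C$ the right side is zero and
the left side is nonnegative.

A policy $x=(x_b)_{b\in\Omega_t}$ consists of a probability distribution $x_i$ on
$\Omega_{i,t}$ for each active agent. We write $A\sim\cD_t(x)$ when the
$a_i\sim x_i$ are independent, and set
$\widetilde f_t(x)=\E_{A\sim\cD_t(x)}[F_t(A)]$. The divergence between policies
is $\KL(u\Vert x)=\sum_i\KL(u_i\Vert x_i)=\sum_bu_b\log(u_b/x_b)$, with
$0\log0=0$.

\begin{problem}[Approximate dynamic regret]
Let $x_t$ be the learner's policy and let $x_t^\star$ be any policy, possibly
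randomized, that maximizes $\widetilde f_t$. With the initial state fixed, bound
\begin{equation}
\Reg_T^{1/2}=\E\left[\sum_{t=1}^T
\Big(\tfrac12\widetilde f_t(x_t^\star)-\widetilde f_t(x_t)\Big)\right].
\label{eq:regret}
\end{equation}
\end{problem}

\section{Preliminaries: Budgeted Policy Updates}
\label{sec:prelim}

Fix a step size $\eta>0$ and a constant $\rho_{\min}>0$. Round $t$ of
\emph{budgeted SubMAPL} \citep[Algorithm~1]{liu2026compute} proceeds as follows.
\begin{enumerate}
\item Choose inclusion probabilities $\rho_{b,t}\in[\rho_{\min},1]$ that sum to
the query budget $Q_t$.
\item Draw $A_t\sim\cD_t(x_t)$. Independently, draw exactly $Q_t$ pairs so that
$b$ is included with probability $\rho_{b,t}$, and let $Z_{b,t}\in\{0,1\}$
indicate its inclusion.
\item For each agent $i$ and each $b\in\Omega_{i,t}$, set
\begin{equation}
h_{b,t}=F_t(b\mid A_t^{-i}),\qquad
g_{b,t}=\frac{Z_{b,t}h_{b,t}}{\rho_{b,t}},\qquad
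\bar x_{b,t+1}=\frac{x_{b,t}\,e^{\eta g_{b,t}}}
{\sum_{b'\in\Omega_{i,t}}x_{b',t}\,e^{\eta g_{b',t}}}.
\label{eq:update}
\end{equation}
Only the gains with $Z_{b,t}=1$ have to be evaluated.
\item Play $A_t$ and migrate $\bar x_{t+1}$ to a policy $x_{t+1}$ on
$\Omega_{t+1}$.
\end{enumerate}
The initial policy and the migration rule are arbitrary, subject to the next
condition.

\begin{assumption}[Policy support]
\label{ass:support}
All coordinates of every $x_t$ are positive.
\end{assumption}

As in the original analysis, let $\cH_t$ be the information fixed before step~2.
It determines $\Omega_t$, $F_t$, $x_t$, $x_t^\star$, and $\rho_t$. All we use
about the sampling is that
\begin{equation}
A_t\sim\cD_t(x_t)\ \text{ given }\cH_t,\qquad
\Pr(Z_{b,t}=1\mid\cH_t,A_t)=\rho_{b,t}.
\label{eq:sampling}
\end{equation}

\section{Performance Analysis}
\label{sec:analysis}

We first state the regret bound and then discuss its step-size condition. The
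appendix contains both proofs.

The effect of migration and of a moving comparator is measured by the KL tracking
variation of \citet{liu2026submapl},
\begin{equation}
\Vopen=\E\left[\sum_{t=1}^{T-1}\Big(\KL(x_{t+1}^\star\Vert x_{t+1})
-\KL(x_t^\star\Vert\bar x_{t+1})\Big)_+\right],
\label{eq:variation}
\end{equation}
where $(\cdot)_+$ is the positive part. To a pair queried with probability $\rho$
we assign the cost
\begin{equation}
c(\rho)=\rho\big(e^{\eta L/\rho}-1\big)-\eta L
=\sum_{k\ge2}\frac{(\eta L)^k}{k!\,\rho^{k-1}}.
\label{eq:cost}
\end{equation}

\begin{theorem}[Regret bound for every step size]
\label{thm:main}
Let Assumptions~\ref{ass:stage} and~\ref{ass:support} hold. For every $\eta>0$,
the regret of budgeted SubMAPL obeys
\begin{equation}
\Reg_T^{1/2}\le\frac{\E[\KL(x_1^\star\Vert x_1)]+\Vopen}{2\eta}
+\frac1{2\eta}\sum_{t=1}^T
\E\left[\sum_{b\in\Omega_t}x_{b,t}\,c(\rho_{b,t})\right].
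\label{eq:general}
\end{equation}
In particular, if $\eta\le\rho_{\min}/L$, then
\begin{equation}
\Reg_T^{1/2}\le\frac{\E[\KL(x_1^\star\Vert x_1)]+\Vopen}{2\eta}
+\frac{(e-2)\eta L^2}{2}\sum_{t=1}^T
\E\left[\sum_{b\in\Omega_t}\frac{x_{b,t}}{\rho_{b,t}}\right].
\label{eq:original}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:original} is Theorem~1 of \citet{liu2026compute}, and
$\eta\le\rho_{\min}/L$ is the condition imposed in their Appendix~B.

\paragraph{Comparison with the original proof.}
The original argument extends $\widetilde f_t$ to sub-probability vectors and
uses a formula for its partial derivatives \citep[Lemma~2]{liu2026submapl}. One
lemma turns marginal gains into this gradient. A second turns the gradient back
into sampled gains and computes their second moment. A third is a second-order
mirror-ascent inequality for bounded directions.

Our proof avoids the round trip through the gradient. Let $A$ be the played joint
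action and $Y$ a sample from the comparator. Up to the cost~\eqref{eq:cost},
agent $i$ reduces its KL divergence on average by at least $\eta$ times the gain
of $y_i$ minus the gain of $a_i$. That difference dominates the $i$th increment
of
\[
F_t(A\cup\{y_1,\dots,y_i\})-F_t(\{a_1,\dots,a_i\}),
\]
so the sum over agents telescopes. Moreover, given $A$, each $g_{b,t}$ takes at
most two values, so we average $e^{\eta g_{b,t}}$ exactly. This replaces the
second-moment calculation and the second-order lemma, and it is why
\eqref{eq:general} needs no condition on $\eta$.

\paragraph{Origin of the ingredients.}
Tracking multiplicative weights by KL divergence is standard
\citep{freund1999}. The linear bound on the logarithm and the constant $e-2$
appear in the analysis of Exp3 \citep{auer2002}, and~\eqref{eq:cost} is the
exponential remainder familiar from \citet{bennett1962}. Our submodular step,
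summed over agents, is the smoothness inequality for valid utility games
\citep{vetta2002,roughgarden2015}. \citet{liu2026compute} also derive it, inside
their first lemma, from two telescoping expansions; the potential above runs the
two together. The final summation over rounds is theirs.

\paragraph{Role of the step size.}
A rarely queried action receives a large boost when it is queried, which is why
Exp3 ties its step size to its exploration rate \citep{auer2002}. The same effect
prevents~\eqref{eq:original} from holding for all $\eta$.

\begin{proposition}[A step-size condition is needed]
\label{prop:counter}
There is an instance satisfying Assumptions~\ref{ass:stage}
and~\ref{ass:support}, with one agent, $T=2$, and $\eta>\rho_{\min}/L$, in which
$\Reg_T^{1/2}>0.12$ while the right side of~\eqref{eq:original} is below $0.08$.
\end{proposition}

The instance uses the square-root query allocation that \citet{liu2026compute}
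propose, so restricting to that allocation does not remove the need for a
condition.

\section{Conclusion}
\label{sec:conclusion}

This paper derived the regret bound for budgeted SubMAPL from one inequality per
agent, without a continuous relaxation. The argument keeps the original constants
in the original step-size range. Outside that range the original bound can fail,
while~\eqref{eq:general} remains valid.

\subsection*{Generative AI Use}
This paper, including its proofs, was written by an AI system.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a round, condition on $\cH_t$, and drop the time index. Number the agents
$1,\dots,n$. Let $A=\{a_1,\dots,a_n\}$ be the played joint action, draw
$Y=\{y_1,\dots,y_n\}\sim\cD(x^\star)$ independently of $(A,Z)$, and put
\[
\Psi_i=F(A\cup\{y_1,\dots,y_i\})-F(\{a_1,\dots,a_i\}),\qquad 0\le i\le n.
\]
For each agent $i$, with sums over $b\in\Omega_i$,
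\begin{align*}
\E\big[\KL(x_i^\star\Vert x_i)-\KL(x_i^\star\Vert\bar x_i)\big]
&\overset{\text{(a)}}{=}
\E\Big[\eta g_{y_i}-\log\sum\nolimits_bx_be^{\eta g_b}\Big]\\
&\overset{\text{(b)}}{\ge}
\E\Big[\eta h_{y_i}-\sum\nolimits_bx_b\rho_b\big(e^{\eta h_b/\rho_b}-1\big)\Big]\\
&\overset{\text{(c)}}{\ge}
\eta\,\E[h_{y_i}-h_{a_i}]-\sum\nolimits_bx_b\,c(\rho_b)\\
&\overset{\text{(d)}}{\ge}
\eta\,\E[\Psi_i-\Psi_{i-1}]-\sum\nolimits_bx_b\,c(\rho_b).
\end{align*}
The four steps hold for the following reasons.
\begin{itemize}
\item[(a)] The left side is $\E\log(\bar x_{y_i}/x_{y_i})$, into which we
substitute~\eqref{eq:update}.
\item[(b)] Use $\log z\le z-1$ and $\sum_bx_b=1$, then average over $Z$.
By~\eqref{eq:sampling}, given $(A,Y)$, the variable $g_b$ equals $h_b/\rho_b$
with probability $\rho_b$ and is zero otherwise.
\item[(c)] Since $0\le h_b\le L$, termwise comparison with~\eqref{eq:cost} gives
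$\rho_b(e^{\eta h_b/\rho_b}-1)\le\eta h_b+c(\rho_b)$. Also
$\E\sum_bx_bh_b=\E h_{a_i}$, because these gains depend only on $A^{-i}$, which
is independent of $a_i\sim x_i$.
\item[(d)] Since
$\{a_1,\dots,a_{i-1}\}\subseteq A^{-i}\subseteq A\cup\{y_1,\dots,y_{i-1}\}$,
inequality~\eqref{eq:dr} shows that from $i-1$ to $i$ the first term of $\Psi$
grows by at most $h_{y_i}$, and the subtracted term by at least $h_{a_i}$.
\end{itemize}

Now sum over agents and use $\Psi_n-\Psi_0=F(A\cup Y)-2F(A)\ge F(Y)-2F(A)$.
Writing $K_t=\KL(x_t^\star\Vert x_t)$ and
$\bar K_t=\KL(x_t^\star\Vert\bar x_{t+1})$, we get
\begin{equation}
\eta\big(\widetilde f_t(x_t^\star)-2\widetilde f_t(x_t)\big)
\le\E[K_t-\bar K_t\mid\cH_t]+\sum_{b\in\Omega_t}x_{b,t}\,c(\rho_{b,t}).
\label{eq:round}
\end{equation}
Since $\bar K_T\ge0$, we have
$\sum_{t=1}^T(K_t-\bar K_t)\le K_1+\sum_{t=1}^{T-1}(K_{t+1}-\bar K_t)_+$.
Summing~\eqref{eq:round} over rounds, taking expectations,\footnote{No uniform
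bound on the team size is needed here. We may assume that the right side
of~\eqref{eq:general} is finite. Then $\E|\cN_t|<\infty$, since
$c\ge\eta^2L^2/2$ on $(0,1]$, and so
$|K_t-\bar K_t|\le|\cN_t|\,\eta L/\rho_{\min}$ is integrable.}
and dividing by $2\eta$ gives~\eqref{eq:general}. Finally, if $\eta L\le\rho$,
the series~\eqref{eq:cost} is at most
$(\eta^2L^2/\rho)\sum_{k\ge2}1/k!=(e-2)\eta^2L^2/\rho$, which
gives~\eqref{eq:original}. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Let $k=10^4$, $L=1$, $\eta=1/100$, and $\rho_{\min}=1/(4k)$. A single agent has
actions $0,1,\dots,3k$ in both rounds. Its initial policy is proportional to
$(k^2,1,\dots,1)$, and migration is the identity. The utilities are additive.
\begin{itemize}
\item In round 1, action $0$ is worth $1/4$ and every other action $1/8$. The
budget is $Q_1=1$, with $\rho_{0,1}=1/4$ and $\rho_{b,1}=1/(4k)$ for $b\ne0$.
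Thus $\rho_{b,1}$ is proportional to $\sqrt{x_{b,1}}$.
\item In round 2, action $0$ is worth $1$ and every other action $0$. All actions
are queried.
\end{itemize}
Both assumptions hold. In each round the unique optimal policy plays action $0$,
so $\Vopen=0$. Moreover,
\[
\KL(x_1^\star\Vert x_1)=\log\Big(1+\frac3k\Big)\le\frac3k,\qquad
\sum_b\frac{x_{b,1}}{\rho_{b,1}}=\frac{16k}{k+3}<16,\qquad
\sum_b\frac{x_{b,2}}{\rho_{b,2}}=1.
\]
The right side of~\eqref{eq:original} is therefore at most
$150/k+17(e-2)/200<0.08$.

With probability $3/4$, round 1 queries an action $b\ne0$. Its weight is then
multiplied by $\exp(4k\eta/8)=e^{50}$, so $x_{0,2}\le k^2e^{-50}<10^{-13}$. Hence
$\E[\widetilde f_2(x_2)]=\E[x_{0,2}]\le1/4+10^{-13}$. Together with
$\widetilde f_1(x_1)\le1/4$, this gives
\[
\Reg_2^{1/2}\ge\Big(\frac18-\frac14\Big)+\Big(\frac12-\frac14-10^{-13}\Big)>0.12,
\]
as claimed. \qed

\end{document}
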